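\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\NP}{\textup{NP}}
\newcommand{\PSPACE}{\textup{PSPACE}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Blue}{\mathrm{Blue}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}

\title{Forcing Long Monotone Paths on a Cube with Two Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Black and Steiner showed that finding a shortest monotone path to the optimum of a linear program is \NP-hard on a cube cut by one halfspace. We determine how much harder the problem becomes when the last vertex of the path is prescribed. On simple polytopes obtained from the $d$-cube by two cuts, it is \PSPACE-complete to decide whether any monotone path leads from one given vertex to another, and a shortest such path can have $2^{\Omega(d)}$ edges. With a third cut, the prescribed vertex can be taken to be one of several optimal vertices. Two cuts are necessary for such long paths: after one cut, every reachable vertex is reachable in $O(d^2)$ steps, and the problem is \NP-complete. The same jump occurs between $2\times N$ and $3\times N$ transportation polytopes.
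\end{abstract}

\maketitle

\section{Introduction}

A path in the graph of a polytope is \textbf{monotone} if a given linear objective strictly increases along each of its edges. On a nondegenerate linear program, these are the paths that the simplex method can follow under some pivot rule, so lower bounds for monotone paths apply to all pivot rules at once. De Loera, Kafer and Sanit\`a~\cite{DKS} proved that shortest monotone paths to the optimum are \NP-hard to find, and Cardinal and Steiner~\cite{CS} ruled out constant-factor approximations unless $\mathrm{P}=\NP$. Both results use degenerate polytopes. For simple polytopes, hardness of undirected distances was proved independently by Dorfer~\cite{Dorfer} and by Black and Steiner~\cite{BS}, and the latter authors also settled the monotone case.

The polytopes of Black and Steiner are very close to cubes. Call
\[P=[0,1]^d\cap\{\bx\in\mathbb{R}^d: A\bx\le \bb\},\qquad A\in\mathbb{Q}^{m\times d},\quad \bb\in\mathbb{Q}^m,\]
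a \textbf{cube with $m$ cuts}. We say that it is \textbf{nondegenerate} if exactly $d$ of the $2d+m$ inequalities are tight at each vertex. In that case $P$ is simple and its edges correspond to pivots. The reduction in~\cite{BS} needs only one cut.

How much more hardness can a few cuts create? If the path may end at any optimal vertex, the answer is none. For fixed $m$, a cube with $m$ cuts has $O(d^{m+1})$ edge directions, and an optimum can always be reached monotonically without using a direction twice~\cite{GS,BDL}. So the problem of~\cite{BS} stays in \NP. We show that the answer changes once the last vertex is prescribed, even if the length of the path is not restricted.

\medskip
\begin{mdframed}
\noindent\textsc{Monotone Reachability with $m$ cuts}

\noindent\textbf{Input:} A cube $P$ with $m$ cuts, an objective $\bc\in\mathbb{Q}^d$, and vertices $\bu,\bv$ of $P$. All numbers are encoded in binary.

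\noindent\textbf{Decision:} Is there a $\bc$-monotone path from $\bu$ to $\bv$?
\end{mdframed}
\medskip

\begin{theorem}\label{thm:pspace}
\textsc{Monotone Reachability with $2$ cuts} is \PSPACE-complete. It remains \PSPACE-hard when $P$ is nondegenerate and $A,\bb,\bc$ are nonnegative.
\end{theorem}

The same construction gives an unconditional lower bound.

\begin{theorem}\label{thm:long}
Let $n\ge1$ and $d=8n+5$. There are a nondegenerate $d$-dimensional cube with two cuts, an objective, and vertices $\bu,\bv$ such that a monotone path from $\bu$ to $\bv$ exists, and every such path has at least $2^n$ edges. Each number in the description has $O(d)$ bits.
\end{theorem}

These polytopes have at most $2d+2$ facets. We know of no published example, on any class of polytopes, of a finite monotone distance between two vertices that is superpolynomial in the number of facets. Our third result shows that the number of cuts in Theorem~\ref{thm:long} is smallest possible. Unless $\NP=\PSPACE$, the same is true for Theorem~\ref{thm:pspace}.

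\begin{theorem}\label{thm:one}
Let $P\subseteq\mathbb{R}^d$ be a cube with one cut, with an arbitrary linear objective. If there is a monotone path from a vertex $\bu$ to a vertex $\bv$, then there is one with at most $4(d+2)^2$ edges. \textsc{Monotone Reachability with $1$ cut} is \NP-complete, and it remains \NP-hard when $P$ is nondegenerate.
\end{theorem}

The complexity statements of Theorems~\ref{thm:pspace} and~\ref{thm:one} also hold for the variant that asks for a path with at most $k$ edges, where $k$ is given in binary. The membership proofs are the same, and for hardness one takes $k=2^{2d+m}$. We record two further consequences.

\begin{cor}\label{cor:opt}
With three cuts in place of two, Theorems~\ref{thm:pspace} and~\ref{thm:long} hold with the additional requirement that $\bv$ maximizes the objective.
\end{cor}

\begin{cor}\label{cor:transport}
Monotone reachability is \NP-complete on nondegenerate $2\times N$ transportation polytopes and \PSPACE-complete on nondegenerate $3\times N$ transportation polytopes. A shortest monotone path between two vertices has $O(N^2)$ edges in the first case, and can have $2^{\Omega(N)}$ edges in the second.
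\end{cor}

Thus, with three cuts, asking for a monotone path of at most $k$ edges to \emph{some} optimal vertex is \NP-complete, while asking for one to a \emph{given} optimal vertex is \PSPACE-complete. The optimum in Corollary~\ref{cor:opt} is not unique, and another optimal vertex can be reached in polynomially many steps. Our results therefore do not contradict the monotone polynomial Hirsch conjecture.

The closest earlier \PSPACE-hardness results concern the path of one fixed pivot rule. Adler, Papadimitriou and Rubinstein~\cite{APR} designed a rule for which it is \PSPACE-complete to decide whether a given basis is visited. For Dantzig's rule, Disser and Skutella~\cite{DS} proved \NP-hardness of such prediction problems, already on networks, and Fearnley and Savani~\cite{FS} proved \PSPACE-completeness on general linear programs. There the rule steers the computation, and all other monotone paths can be ignored. Here the polytope itself has to exclude every shortcut. In related directions, Wulf~\cite{Wulf} proved $\Pi_2^p$-hardness of computing the diameter, and Black~\cite{Black} constructed lattice polytopes in $[0,3]^{6d}$ with monotone diameter at least $2^d-1$. The latter bound is in terms of the dimension, not the number of facets.

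Our proofs view the variables as jugs of water at different heights. A monotone step pours water from one jug into a higher one. For two cuts, we color the jugs red and blue, fix the total amount of water, and confine the amount in red jugs to an interval. During a pour between jugs of different colors, every other jug is full or empty. A pair of jugs between which such a pour must occur therefore acts as a \emph{gate}, which can be passed only while the other jugs display a solution of a subset sum equation. The equation leaves only a few candidates, and the bounds on the red total select among them. We use gates to force the path to complete a smaller instance, return it to its initial state, and complete it again.

Several ingredients come from earlier work. From~\cite{BS} we take the use of a bounded window to test a subset sum equation, and of a fractional right-hand side to obtain simplicity. Doubling the length of a run by adding a large outer source and sink goes back to the networks of Zadeh~\cite{Zadeh} and is also used in~\cite{DS}. Fearnley and Jurdzi\'nski~\cite{FJ} used a quantified subset sum problem to prove \PSPACE-hardness of reachability for automata with one bounded counter, and our red total plays the role of such a counter. The short paths in Theorem~\ref{thm:one} are built from the classical northwest corner rule.

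We treat one cut in Section~\ref{sec:one} and two cuts in Section~\ref{sec:two}. The corollaries are proved in Section~\ref{sec:cor}.

\section{One Cut}\label{sec:one}

Consider $N$ \textbf{jugs}, where jug $j$ has \textbf{capacity} $w_j>0$ and \textbf{height} $r_j\in\mathbb{R}$. For $S\subseteq[N]$ we write $y(S)=\sum_{j\in S}y_j$, and similarly $w(S)$. We maximize $\sum_j r_jy_j$ over
\[K=\{\by\in\mathbb{R}^N: \mathbf{0}\le\by\le\bw,\ y([N])=W\}.\]
At a point $\by$, jug $j$ is \textbf{empty} if $y_j=0$, \textbf{full} if $y_j=w_j$, and \textbf{partial} otherwise.

The smallest face of $K$ containing $\by$ is obtained by fixing the jugs that are not partial. Hence $\by$ is a vertex if and only if it has at most one partial jug. We call this jug \textbf{active} if it exists. Two distinct vertices are adjacent if and only if there are two jugs $i,j$ such that each other jug is full at both vertices or empty at both. (Compare the description of the graph in~\cite[Section~2]{BS}.) A monotone step thus moves water from a jug $i$ to a jug $j$ with $r_j>r_i$, and we call it a \textbf{pour} from $i$ to $j$. An active jug at either end of the step is one of $i,j$.

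Call a monotone path \textbf{plain} if one of the following holds:
\begin{itemize}
\item[(a)] neither of its ends has an active jug;
\item[(b)] each of its vertices has an active jug, and among the heights of these jugs the largest occurs at one end and the smallest at the other.
\end{itemize}

\begin{lem}\label{lem:plain}
If there is a plain path from $\bu$ to $\bv$ on $K$, then there is a monotone path from $\bu$ to $\bv$ with at most $N$ edges.
\end{lem}

\begin{proof}
Call $j$ a \emph{giver} with surplus $u_j-v_j$ if $u_j>v_j$, and a \emph{taker} with deficit $v_j-u_j$ if $u_j<v_j$. Fix $\xi\in\mathbb{R}$. No pour removes water from the set consisting of all jugs higher than $\xi$ and the givers of height $\xi$. Therefore
\begin{equation}\label{eq:hall}
\text{total surplus of the givers of height}\ge\xi\quad\le\quad\text{total deficit of the takers of height}>\xi.
\end{equation}

List the givers by nonincreasing height, and do the same for the takers. Call a jug $j$ finished once it holds $v_j$. Starting at $\bu$, repeatedly move water from the first unfinished giver to the first unfinished taker until one of them is finished. We reach $\bv$ after at most $N$ moves. Each move goes strictly upward. Indeed, suppose that a giver $a$ serves a taker $a'$ with $r_{a'}\le r_a$. Then all takers higher than $a$ were finished earlier, using only givers of height at least $r_a$, and $a$ still had some surplus left. This contradicts~\eqref{eq:hall} for $\xi=r_a$.

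In case (a), all untouched jugs and all finished jugs are full or empty. So every move is an edge, and we are done.

In case (b), let $i$ and $i'$ be the active jugs of $\bu$ and $\bv$. The symmetry $\by\mapsto\bw-\by$, $r_j\mapsto-r_j$ lets us assume that $r_i$ is the largest and $r_{i'}$ the smallest height of an active jug. If $r_i=r_{i'}$, the active jug never changes, because the two jugs of a pour have different heights. Then each edge of the given path fills a jug above $i$ or empties a jug below $i$, so that path has at most $N$ edges. We may therefore assume $r_i>r_{i'}$. In particular, each of $i,i'$ is a giver or a taker.

A giver $j\ne i$ is full at $\bu$. The first pour of the given path that involves $j$ goes from $j$ to the jug that is then active, so $r_j<r_i$. A taker $j\neq i'$ is full at $\bv$. The last pour that involves $j$ fills it from the jug that is active afterwards, so $r_j>r_{i'}$.

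It follows that if $i$ is a giver, it is first in its list. If $i$ is a taker, then it and all its predecessors are higher than every giver, and we move $i$ to the front. Likewise, if $i'$ is a taker, it is last in its list. If $i'$ is a giver, then it and all its successors are lower than every taker, and we move $i'$ to the end. The proof that all moves go upward is still valid, since neither $a$ nor $a'$ can belong to a reordered part of a list.

With these lists, $i$ takes part in every move until it is finished, and $i'$ is finished only by the last move. So during each move all other jugs are full or empty, and after each move at most one jug is partial. Hence every move is an edge.
\end{proof}

\begin{lem}\label{lem:short}
If there is a monotone path from $\bu$ to $\bv$ on $K$, then there is one with at most $4N^2+3N+2$ edges.
\end{lem}

\begin{proof}
Suppose first that every vertex of the path has an active jug, and define the height of a vertex as the height of this jug. Cut the path at a highest and at a lowest vertex. The middle part is plain.

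The last part starts at one of its own highest or lowest vertices. If it starts at a highest one, cut it at its last lowest vertex, and otherwise at its last highest vertex. This splits off a plain piece, and the remainder again starts at a highest or lowest vertex. Repeat until no edge remains. Each piece ends at the last vertex of some height, so there are at most $N$ pieces. Reading the first part backwards, we split it into at most $N$ plain pieces in the same way. Lemma~\ref{lem:plain} now gives a path with at most $N(2N+1)$ edges.

Now suppose that some vertex has no active jug, and cut the path at the first and the last such vertex. The middle part is plain. Each of the other two parts is trivial or consists of one edge and a path of the kind treated above. We obtain at most $N+2+2N(2N+1)$ edges.
\end{proof}

The next reduction contains the simplest example of a gate.

\begin{lem}\label{lem:np}
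Monotone reachability on $K$ is \NP-hard, even if $r_j=j$, the capacities are integers, and $W\in\mathbb{Z}+\frac12$.
\end{lem}

\begin{proof}
Let positive integers $b_1,\dots,b_n$ and $t$ be an instance of \textsc{Subset Sum}. From bottom to top, take a jug $\ell$ of capacity $t+1$, item jugs of capacities $b_1,\dots,b_n$, a jug $h$ of capacity $t+1$, a jug $p$ of capacity $1$, and a jug $q$ of capacity $2$. At $\bu$, jug $\ell$ holds $t+\frac12$ and $p$ is full. At $\bv$, jug $h$ holds $t-\frac12$ and $q$ is full. In both cases all other jugs are empty.

Suppose that a set $S$ of items has total capacity $t$. Fill its members from $\ell$, pour the remaining $\frac12$ into $q$, and pour $p$ into $q$. Fill $q$ from a member of $S$. Then pour this member, followed by the others, into $h$. This is a monotone path from $\bu$ to $\bv$.

Conversely, every monotone path from $\bu$ to $\bv$ empties $p$, so it contains a pour from $p$ to $q$. During this pour the jugs below $p$ are full or empty, so their total content is an integer. This total never increases along the path, and it goes from $t+\frac12$ to $t-\frac12$. Hence it equals $t$ during the pour. Then $\ell$ and $h$ are empty, and the full items solve the instance.
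\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $P=[0,1]^d\cap\{\mathbf{a}^\intercal\bx\le W\}$ be nonempty. After replacing some $x_j$ by $1-x_j$, we have $\mathbf{a}\ge\mathbf{0}$ and $W\ge0$. For each $j$ with $a_j>0$, take a jug with content $y_j=a_jx_j$, capacity $a_j$ and height $c_j/a_j$. Add a jug of capacity $W+1$ and height $0$ for the slack of the cut. If this gives $N$ jugs, then $P$ is affinely isomorphic to $K\times[0,1]^{d+1-N}$. A monotone path on the product interleaves monotone paths on the factors. By Lemma~\ref{lem:short}, it can be replaced by one with at most
\[4N^2+3N+2+(d+1-N)\le4(d+2)^2\]
edges. Vertices have polynomial encoding length and adjacency is easy to test, so the problem is in \NP.

For hardness, take the instance of Lemma~\ref{lem:np}, relax the equation to $y([N])\le W$, and rescale the box to a unit cube. The cut is not tight at any vertex of the cube, so the polytope is nondegenerate. The slack is the lowest jug and is empty at $\bu$. Hence it stays empty on every monotone path from $\bu$, and the answer is unchanged.
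\end{proof}

\section{Two Cuts}\label{sec:two}

We reduce from the following problem.

\medskip
\begin{mdframed}
\noindent\textsc{Quantified Subset Sum}

\noindent\textbf{Input:} Integers $b_1,\dots,b_n\ge0$ with $n\geq 1$, an integer $0\le t\le\sum_kb_k$, and quantifiers $\mathsf{Q}_1,\dots,\mathsf{Q}_n\in\{\exists,\forall\}$.

\noindent\textbf{Decision:} Is the sentence $\mathsf{Q}_n\zeta_n\in\{0,1\}\cdots\mathsf{Q}_1\zeta_1\in\{0,1\}:\ \sum_kb_k\zeta_k=t$ true?
\end{mdframed}
\medskip

This problem is known to be \PSPACE-hard; see~\cite{FJ} for a game version. We recall the reduction from quantified $3$-CNF formulas~\cite{SM}. For each clause, add two innermost existential bits, and require that their sum plus the number of true literals of the clause equals $3$. Multiply the $i$th equation by $10^i$ and add the results to obtain one equivalent equation. Finally, complement the variables with negative coefficients. If the right-hand side is out of range, the answer is trivially no.

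Fix an instance and put $\sigma_k=b_1+\dots+b_k$, with $\sigma_0=0$. For $\lambda\in\mathbb{Z}$, let $\Phi_0(\lambda)$ be the statement $\lambda=0$, and let
\[\Phi_k(\lambda)=\begin{cases}\Phi_{k-1}(\lambda)\ \text{or}\ \Phi_{k-1}(\lambda+b_k)&\text{if }\mathsf{Q}_k=\exists,\\ \Phi_{k-1}(\lambda)\ \text{and}\ \Phi_{k-1}(\lambda+b_k)&\text{if }\mathsf{Q}_k=\forall.\end{cases}\]
We have to decide $\Phi_n(-t)$. By induction,
\begin{equation}\label{eq:range}
\Phi_k(\lambda)\quad\Longrightarrow\quad-\sigma_k\le\lambda\le0.
\end{equation}

Throughout this section, jug $j\in[N]$ has height $j$, and $[N]$ is partitioned into sets $\Red$ and $\Blue$. We first work with a polytope of the form
\[Q=\{\by\in\mathbb{R}^N:\mathbf{0}\le\by\le\bw,\ y([N])=W,\ \alpha\le y(\Red)\le\beta\}\]
and the objective $\sum_jjy_j$. At the end we realize $Q$ as a face of a cube with two cuts.

\begin{lem}\label{lem:edges}
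\leavevmode
\begin{itemize}
\item[(a)] Every edge of $Q$ moves water between exactly two jugs. If they have different colors, then no other jug is partial at any point of the edge.
\item[(b)] Let $\by\ne\by'$ be points of $Q$ with at most one partial jug each. If, apart from two jugs, each jug is full at both points or empty at both, then $\by$ and $\by'$ are adjacent vertices.
\end{itemize}
\end{lem}

\begin{proof}
Let $\by$ lie in the relative interior of an edge. Suppose that two partial jugs $i,j$ have the same color. Then $\by\pm\varepsilon(\mathbf{e}_j-\mathbf{e}_i)\in Q$ for small $\varepsilon>0$, so the edge is parallel to $\mathbf{e}_j-\mathbf{e}_i$. Otherwise there is at most one partial jug of each color. Only partial jugs can change along the edge, and the total is constant. So there are exactly two partial jugs, and the edge moves water between them. This proves (a).

In (b), each point is determined by $N-1$ tight bounds and the equation, so it is a vertex. The $N-2$ common tight bounds define a face of dimension at most one.
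\end{proof}

So a monotone path on $Q$ is again a sequence of upward pours. We traverse it continuously in time and use the following principle:
\begin{itemize}
\item[$(*)$] For each $j$, the total content of the jugs $1,\dots,j$ never increases. Its decrease over a time interval is the amount poured from these jugs to higher ones during that interval.
\end{itemize}

We now describe the construction. Let
\[M=10(\sigma_n+1)\qquad\text{and}\qquad\gamma_k=10^{-5(k+2)}\quad\text{for }k\ge-1.\]
We define sets of jugs $J_0\subset J_1\subset\dots\subset J_n$, each of which is an interval in the order by height. We call $J_k\setminus J_{k-1}$ \textbf{level} $k$. From bottom to top, the jugs are ordered as follows:
\begin{align*}
J_0&:\quad e_0<f_0,\\
J_k\text{ for }\mathsf{Q}_k=\exists&:\quad J_{k-1}<e<f<p<q,\\
J_k\text{ for }\mathsf{Q}_k=\forall&:\quad \ell<\ell'<J_{k-1}<h<h'<p<q<p'<q'.
\end{align*}
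We omit the index $k$ from the names of the jugs of level $k\geq 1$. When this level is under discussion, we write $\gamma=\gamma_{k-1}$ and $C=\lceil w(J_{k-1})\rceil$. Each jug is designated a \textbf{source} or a \textbf{sink}, and has the color and capacity in the following table.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cll|cll}
level&source&color&capacity&sink&color&capacity\\\hline
$0$&$e_0$&red&$4M+\gamma_{-1}+\gamma_0$&$f_0$&blue&$4M+\gamma_{-1}$\\\hline
$\exists$&$e$&red&$3M-b_k+1001\gamma+\gamma_k$&$f$&blue&$3M-b_k+1000\gamma$\\
&$p$&blue&$3M+10\gamma$&$q$&red&$3M+12\gamma$\\\hline
$\forall$&$\ell$&blue&$C+1003\gamma+\gamma_k$&$h$&blue&$C+6M-b_k+2000\gamma$\\
&$\ell'$&red&$C+6M-b_k+4000\gamma$&$h'$&red&$C+3000\gamma$\\
&$p$&blue&$3M+10\gamma$&$q$&red&$3M+12\gamma$\\
&$p'$&blue&$3M+100\gamma$&$q'$&red&$3M+102\gamma$
\end{tabular}
\end{center}

The pairs $\{p,q\}$ and $\{p',q'\}$ are the \textbf{gates} of level $k$, and $\mu\in\{1,2\}$ denotes their number. The other jugs of the level form its \textbf{block}, and the block together with $J_{k-1}$ is the \textbf{core} of $J_k$. Let $A_k$ and $B_k$ be the sets of sources and of sinks in $J_k$. A set of jugs is \textbf{fresh} if its sources are full and its sinks are empty. It is \textbf{spent} if its sources are empty and its sinks are full.

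In a gate, the capacity of the sink exceeds that of the source by $2\gamma$. In a block, the total capacity of the sources exceeds that of the sinks by $(2\mu-1)\gamma+\gamma_k$. By induction,
\begin{equation}\label{eq:gain}
w(A_k)-w(B_k)=\gamma_k.
\end{equation}

Above $J_n$ we place two more blue jugs $z<z'$, each of capacity $\gamma_n$. This completes the list of the $N$ jugs. At the point $\bu$, the set $J_n$ is fresh, $z$ is half full and $z'$ is empty. At the point $\bv$, the set $J_n$ is spent, $z$ is full and $z'$ is half full. By~\eqref{eq:gain}, both points have total content
\[W=w(A_n)+\gamma_n/2.\]
All capacities in $J_n$ exceed $1$. The fractional parts of the capacities of level $k\ge1$ sum to less than $11000\gamma$, and those of all $N$ capacities sum to less than $10^{-4}$.

It remains to choose $\alpha$ and $\beta$. For a set $S$ of jugs, let $R(S)=\sum_{j\in S\cap\Red}\lfloor w_j\rfloor$. Changing a set from fresh to spent changes the value of $R$ on the full jugs by
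\begin{equation}\label{eq:red}
3M\ \text{ for a gate},\qquad -3\mu M+b_k\ \text{ for the block of level }k,\qquad -4M+\sigma_k\ \text{ for }J_k.
\end{equation}
Define the \textbf{gauge} $g(\by)=y(\Red)-R(A_n)+4M-t$. We choose $\alpha$ and $\beta$ so that the constraint $\alpha\le y(\Red)\le\beta$ reads
\begin{equation}\label{eq:slab}
-\tfrac14+\tfrac{\gamma_n}{4}\ \le\ g(\by)\ \le\ 4M+\tfrac14+\tfrac{\gamma_n}{4}.
\end{equation}

We write $a\approx a'$ if $|a-a'|<1/100$. For a set $X\subseteq[N]\setminus J_k$, we call the integer
\[\lambda=R(X\cup A_k)-R(A_n)-t\]
the \textbf{offset} of $X$ with respect to $J_k$. Suppose that $X$ is full and the other jugs outside $J_k$ are empty. Then $g\approx4M+\lambda$ if $J_k$ is fresh, and $g\approx\lambda+\sigma_k$ if $J_k$ is spent. Adding the sources of level $k$ to $X$ gives a set with offset $\lambda$ with respect to $J_{k-1}$. Adding the sinks instead gives offset $\lambda+b_k$.

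Every subset of $\{z,z'\}$ has offset $-t$ with respect to $J_n$. Hence $g(\bu)\approx4M-t$ and $g(\bv)\approx\sigma_n-t$, so $\bu$ and $\bv$ lie in $Q$. They are vertices because each has only one partial jug.

The fractional parts of the capacities are chosen to make the next lemma true.

\begin{lem}\label{lem:rigid}
Let the jugs in $S\subseteq J_k$ be full and those in $J_k\setminus S$ be empty. Let $\delta$ be the distance from $w(S)-w(A_k)$ to the nearest integer.
\begin{itemize}
\item[(a)] If $k\ge1$ and $\delta\le10\gamma_{k-1}$, then $J_{k-1}$ is fresh or spent, and the block of level $k$ is fresh or spent.
\item[(b)] If $\delta\le\gamma_{k-1}/2$, then $J_k$ is fresh or spent.
\end{itemize}
\end{lem}

\begin{proof}
We use induction on $k$. For $k=0$, both $S=\varnothing$ and $S=J_0$ give $\delta\ge\gamma_{-1}$, which proves (b).

Let $k\ge1$ and $\delta\le10\gamma$. Then $w(S\cap J_{k-1})-w(A_{k-1})$ is within $11010\gamma<\gamma_{k-2}/2$ of an integer. By (b) for $k-1$, the set $J_{k-1}$ is fresh or spent. Put $\iota=0$ in the first case and $\iota=1$ in the second. For a jug $j$ of level $k$, put $\chi_j=1$ if $j\in S\mathbin{\triangle}A_k$ and $\chi_j=0$ otherwise. By~\eqref{eq:gain} and the table,
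\[w(S)-w(A_k)\equiv E\gamma-\chi\gamma_k\pmod 1,\]
where $\chi\in\{0,1\}$ and the integer $E$ is as follows. On an existential level,
\[E=1000(\chi_f-\chi_e)+10(\chi_q-\chi_p)+(2\chi_q-\chi_e-\iota).\]
On a universal level,
\[E=1000(2\chi_h+3\chi_{h'}-\chi_\ell-4\chi_{\ell'})+100(\chi_{q'}-\chi_{p'})+10(\chi_q-\chi_p)+(2\chi_q+2\chi_{q'}-3\chi_\ell-\iota).\]

Since $|E\gamma-\chi\gamma_k|<1/2$, this absolute value equals $\delta$, and so $|E|\le11$. In either formula, the terms after the first sum to at most $114$ in absolute value. Hence the first bracket vanishes. This forces $\chi_j$ to be constant on the block; on a universal level we use $\{0,2,3,5\}\cap\{0,1,4,5\}=\{0,5\}$. This proves (a).

If $\delta\le\gamma/2$, then $E=0$. The last bracket has absolute value at most $4$, so all brackets vanish. In particular, $\chi_j$ is constant on each gate. The last bracket gives $2\chi_q=\chi_e+\iota$ or $2\chi_q+2\chi_{q'}=3\chi_\ell+\iota$, respectively. Each of these equations holds only if all of its variables are equal. This proves (b).
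\end{proof}

Next we construct a path for a yes-instance. We describe a vertex by a nearby point at which every jug is full or empty, together with one correction. A \textbf{hole} of size $\eta$ means that one jug described as full lacks the amount $\eta$. A \textbf{drop} of size $\eta$ means that one jug described as empty holds the amount $\eta$.

\begin{lem}\label{lem:complete}
Let $X\subseteq[N]\setminus J_k$ have offset $\lambda$. Suppose that $\Phi_k(\lambda)$ holds and that $\eta=w(X\cup A_k)-W$ satisfies $0<\eta<\gamma_k$. Then there is a monotone path on $Q$ with the following properties.
\begin{itemize}
\item Throughout the path, $X$ is full and the other jugs outside $J_k$ are empty.
\item At its start, $J_k$ is fresh up to a hole of size $\eta$ in some jug.
\item At its end, $J_k$ is spent up to a drop of size $\gamma_k-\eta$ in some jug.
\end{itemize}
\end{lem}

\begin{proof}
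Call such a path a \emph{run} of $J_k$. We use induction on $k$. Every pour below goes upward and joins two points as in Lemma~\ref{lem:edges}(b), provided that these points satisfy~\eqref{eq:slab}. For this it suffices that $g\approx a$ for some $a\in[0,4M]$. All holes and drops will be smaller than $2\gamma_0$, so they do not affect our estimates of $g$.

For $k=0$ we have $\lambda=0$. Put the hole in $e_0$ and pour $e_0$ into $f_0$. This fills $f_0$ and leaves a drop of size $\gamma_0-\eta$ in $e_0$. We have $g\approx4M$ before the pour and $g\approx0$ after it.

Let $k\ge1$. Suppose that the core contains a drop of size $\theta\in(0,2\gamma)$ and that a gate of level $k$ is fresh. We can \emph{pass} this gate with three pours. Pour the drop into the sink of the gate, pour the source into the sink, and fill the sink from any full jug of the core. Now the gate is spent, and there is a hole of size $2\gamma-\theta$ in a core jug of our choice. In particular, if $J_{k-1}$ is fresh, we can place the hole where a run of $J_{k-1}$ starts. Of the three pours, only the second moves more than $2\gamma$.

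\smallskip
\textbf{Case 1.} Suppose that $\mathsf{Q}_k=\exists$ and that $\Phi_{k-1}(\lambda)$ holds. Begin with a run of $J_{k-1}$, which leaves a drop of size $\gamma-\eta$. Pass the gate and place the hole, of size $\gamma+\eta$, in $e$. Pour $e$ into $f$. This leaves a drop of size $\gamma_k-\eta$. By~\eqref{eq:red}, the approximate values of $g$ after these three stages are
\[\lambda+\sigma_{k-1},\qquad 3M+\lambda+\sigma_{k-1},\qquad\lambda+\sigma_k.\]
They lie in $[0,4M]$ by~\eqref{eq:range} and the choice of $M$.

\smallskip
\textbf{Case 2.} Suppose that $\mathsf{Q}_k=\exists$ and that $\Phi_{k-1}(\lambda+b_k)$ holds. Start with the hole in $e$ and pour $e$ into $f$, which leaves a drop of size $\gamma+\gamma_k-\eta$. Passing the gate turns it into a hole of size $\gamma-\gamma_k+\eta\in(0,\gamma)$. Level $k$ is now spent, so the offset with respect to $J_{k-1}$ is $\lambda+b_k$. A run of $J_{k-1}$ therefore exists, and it leaves a drop of size $\gamma_k-\eta$. The approximate values of $g$ before this run are
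\[4M+\lambda,\qquad M+\lambda+b_k,\qquad 4M+\lambda+b_k.\]
Again they lie in $[0,4M]$ by~\eqref{eq:range}.

\smallskip
\textbf{Case 3.} Suppose that $\mathsf{Q}_k=\forall$, so that both $\Phi_{k-1}(\lambda)$ and $\Phi_{k-1}(\lambda+b_k)$ hold. Begin with a run of $J_{k-1}$. Pass the gate $\{p,q\}$ and place the hole, of size $\gamma+\eta$, in $\ell$. Then \emph{reset} $J_{k-1}$ by the following pours, taking the jugs one at a time.
\begin{enumerate}
\item Fill the blue jugs of $A_{k-1}$ from $\ell$.
\item Pour the rest of $\ell$, and then the blue jugs of $B_{k-1}$, into $h$.
\item Fill $h$ from $\ell'$.
\item Fill the red jugs of $A_{k-1}$ from $\ell'$.
\item Pour the rest of $\ell'$, and then the red jugs of $B_{k-1}$, into $h'$, stopping when $h'$ is full.
\end{enumerate}

By the choice of $C$, jug $\ell$ remains partial during step (1). By~\eqref{eq:gain} and~\eqref{eq:red},
\[w(B_{k-1}\cap\Blue)-w(A_{k-1}\cap\Blue)\approx4M-\sigma_{k-1}.\]
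So the water collected in step (2) falls short of $w_h$ by an amount $\approx 2M+\sigma_{k-1}-b_k$. Hence $h$ remains partial during step (2), and $\ell'$ holds more than $C$ after step (3). It follows that $\ell'$ remains partial during step (4).

By conservation of water, the amount available in step (5) exceeds $w_{h'}$ by
\[\bigl(w_\ell+w_{\ell'}-(\gamma+\eta)+w(B_{k-1})\bigr)-\bigl(w_h+w_{h'}+w(A_{k-1})\bigr)=\gamma+\gamma_k-\eta.\]
Thus $h'$ becomes full during the last pour, which leaves a drop of this size. Up to this drop, $J_{k-1}$ is now fresh and the block is spent. Pass the gate $\{p',q'\}$ and finish with a second run of $J_{k-1}$, exactly as in Case~2.

Between the two runs, the approximate values of $g$ are
\[\lambda+\sigma_{k-1},\qquad3M+\lambda+\sigma_{k-1},\qquad M+\lambda+b_k,\qquad4M+\lambda+b_k.\]
The reset contributes no further values, because step (3) is its only pour between jugs of different colors. All four values lie in $[0,4M]$ by~\eqref{eq:range}.
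\end{proof}

We turn to the converse, which has to hold for every monotone path. Let $a_k$ be the number of universal quantifiers among $\mathsf{Q}_1,\dots,\mathsf{Q}_k$.

\begin{lem}\label{lem:sound}
Let $I=[\tau_0,\tau_1]$ be a time interval of a monotone path on $Q$, and let $\lambda$ be an integer with $-\sigma_n\le\lambda\le\sigma_n-\sigma_k$. Suppose that
\begin{itemize}
\item[(i)] $J_k$ is fresh at time $\tau_0$ and spent at time $\tau_1$;
\item[(ii)] the total content of the jugs below $J_k$ is the same at $\tau_0$ and $\tau_1$;
\item[(iii)] at every time in $I$ at which no jug outside $J_k$ is partial, the set of full jugs outside $J_k$ has offset $\lambda$.
\end{itemize}
Then $\Phi_k(\lambda)$ holds, and $I$ meets at least $2^{a_k}$ different edges of the path that pour from $e_0$ to $f_0$.
\end{lem}

\begin{proof}
By (ii) and $(*)$, the total content below $J_k$ is constant on $I$, and no water enters $J_k$ during $I$. We use induction on $k$.

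For $k=0$, exactly $\gamma_0$ units of water leave $J_0$ during $I$. So $e_0$ receives nothing, and all but at most $\gamma_0$ of its content is poured into $f_0$. Consider the first and the last time in $I$ at which such a pour takes place. At the first, $e_0$ lacks at most $\gamma_0$, and at the last, it holds at most $\gamma_0$. By Lemma~\ref{lem:edges}(a), no jug outside $J_0$ is partial at these times. By (iii), we have $g\approx4M+\lambda$ at the first time and $g\approx\lambda$ at the last. Now~\eqref{eq:slab} forces $\lambda=0$.

Let $k\ge1$. We proceed in three steps.

\smallskip
\textbf{Step 1: each gate is passed.} During $I$, the content of the core decreases by $2\mu\gamma+\gamma_k\le5\gamma$, while the content of each gate has a net increase of $2\gamma$. Apply $(*)$ just below and just above a gate. It shows that the gate receives at most $5\gamma$ from other jugs, and gives at most $5\gamma$ to other jugs.

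Consider a gate, say $\{p,q\}$. Let $\pi(\tau)$ be the amount poured directly from $p$ to $q$ during $[\tau_0,\tau]$. This function is continuous and nondecreasing, and on $I$ we have
\begin{equation}\label{eq:gate}
|y_q-\pi|\le5\gamma,\qquad |y_p-(w_p-\pi)|\le5\gamma.
\end{equation}
In particular, $\pi(\tau_1)>3M/2$. Call the first time at which $\pi=3M/2$ the \emph{midpoint} of the gate. It belongs to a pour from $p$ to $q$. By~\eqref{eq:gate} and Lemma~\ref{lem:edges}(a), the partial jugs at the midpoint are exactly $p$ and $q$. In particular, different gates have different midpoints.

Consider also a time in $I$ at which neither $p$ nor $q$ is partial. By~\eqref{eq:gate}, the gate is fresh if this time precedes its midpoint, and spent otherwise.

\smallskip
\textbf{Step 2: the state at a midpoint.} Fix a midpoint, and let $\nu\in\{0,1\}$ be the number of earlier midpoints of gates of level $k$ in $I$. No jug of the core is partial, and by $(*)$ the content of the core is within $5\gamma$ of its value at $\tau_0$. Apply Lemma~\ref{lem:rigid}(a) to the set consisting of the full jugs of the core and the sources of the gates. It shows that each of $J_{k-1}$ and the block is fresh or spent. Let $\iota,\kappa\in\{0,1\}$ indicate whether $J_{k-1}$ and the block, respectively, are spent. By (iii), \eqref{eq:red} and~\eqref{eq:gate},
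\[g\approx\Bigl(\frac{11}{2}+3\nu-4\iota-3\mu\kappa\Bigr)M+\bigl(\lambda+\iota\sigma_{k-1}+\kappa b_k\bigr).\]
The second bracket has absolute value at most $\sigma_n<M/10$. The first bracket lies in $\mathbb{Z}+\frac12$, so by~\eqref{eq:slab} it lies between $\frac12$ and $\frac72$. In other words,
\[2+3\nu\ \le\ 4\iota+3\mu\kappa\ \le\ 5+3\nu.\]
On an existential level, $\mu=1$ and $\nu=0$, so $(\iota,\kappa)$ is $(1,0)$ or $(0,1)$. On a universal level, $\mu=2$, so $(\iota,\kappa)=(1,0)$ at the first midpoint and $(\iota,\kappa)=(0,1)$ at the second.

\smallskip
\textbf{Step 3: the recursion.} To a midpoint $\tau$ we assign an interval $I'$ and an integer $\lambda'$ by
\[(I',\lambda')=\begin{cases}([\tau_0,\tau],\ \lambda)&\text{if }(\iota,\kappa)=(1,0),\\ ([\tau,\tau_1],\ \lambda+b_k)&\text{if }(\iota,\kappa)=(0,1).\end{cases}\]
We check that they satisfy the hypotheses for $k-1$. The bounds on $\lambda'$ and condition (i) are immediate. The block is in the same state at both ends of $I'$, namely fresh in the first case and spent in the second. This gives (ii).

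For (iii), let $j$ be a jug of the block. Consider the set of jugs below $j$, with or without $j$ itself. It consists of the jugs below $J_k$, some jugs of the block, and either all or none of $J_{k-1}$. So its content decreases by $0$ or $\gamma$ over $I'$. By $(*)$, jug $j$ receives at most $\gamma$ and loses at most $\gamma$ during $I'$. Hence, whenever $j$ is not partial, it is in the same state as at the ends of $I'$.

Now take a time in $I'$ at which no jug outside $J_{k-1}$ is partial. In the first case, $\tau$ is the first midpoint, so all gates of level $k$ are fresh by Step~1. In the second case, $\tau$ is the last midpoint, so they are all spent. Thus the whole of level $k$ is fresh in the first case and spent in the second. By (iii) for $J_k$, the full jugs outside $J_{k-1}$ have offset $\lambda'$, as required.

By induction, $\Phi_{k-1}(\lambda')$ holds for each midpoint. On an existential level this gives one of $\Phi_{k-1}(\lambda)$ and $\Phi_{k-1}(\lambda+b_k)$, and on a universal level it gives both. Therefore $\Phi_k(\lambda)$ holds.

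Each interval $I'$ also meets at least $2^{a_{k-1}}$ pours from $e_0$ to $f_0$. On a universal level, a pour that met both intervals would contain a midpoint, at which the jugs of a gate are partial. Lemma~\ref{lem:edges}(a) excludes this, so the two counts add.
\end{proof}

\begin{theorem}\label{thm:Q}
There is a monotone path from $\bu$ to $\bv$ on $Q$ if and only if $\Phi_n(-t)$ holds. Every such path has at least $2^{a_n}$ edges.
\end{theorem}

\begin{proof}
Given a path, apply Lemma~\ref{lem:sound} to all of it, with $k=n$ and $\lambda=-t$. There are no jugs below $J_n$, and every subset of $\{z,z'\}$ has offset $-t$, so the hypotheses hold.

Conversely, suppose that $\Phi_n(-t)$ holds. Lemma~\ref{lem:complete} with $X=\{z\}$ and $\eta=\gamma_n/2$ gives a run of $J_n$. Its first vertex is reached from $\bu$ by filling $z$ from the jug that is to contain the hole. From its last vertex we reach $\bv$ by pouring the drop into $z'$.
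\end{proof}

From now on, we multiply $\by,\bw,W,\alpha$ and $\beta$ by $4/\gamma_n$. This makes all data integral, with
\begin{equation}\label{eq:mod}
w_j\equiv0,\qquad W\equiv2,\qquad\alpha\equiv\beta\equiv1\pmod4.
\end{equation}
We will use two standard facts~\cite{Schrijver} about a polytope given by a totally unimodular system of equations together with bounds on the variables. Its vertices are integral if the data are integral, and each of its edges is parallel to a vector with entries in $\{0,\pm1\}$.

\begin{proof}[Proof of Theorems~\ref{thm:pspace} and~\ref{thm:long}]
Let $d=N+1$ and
\[P=\{(\by,s)\in\mathbb{R}^{d}:\ \mathbf{0}\le\by\le\bw,\quad 0\le s\le\beta-\alpha,\quad y([N])\le W,\quad y(\Red)+s\le\beta\}.\]
Since $W,\beta>0$, this polytope is $d$-dimensional. After rescaling its coordinates, it is a cube with two cuts whose data are nonnegative. The face on which both cuts are tight projects bijectively onto $Q$, and we identify it with $Q$.

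We check that $P$ is nondegenerate. Suppose that more than $d$ inequalities are tight at some point. If all variables are at a bound, then a cut is tight, contrary to~\eqref{eq:mod}. Otherwise, both cuts are tight and exactly one variable is not at a bound. If this variable is $s$, then $W\equiv0$. If it is blue, then $\beta\equiv0$, and if it is red, then $W\equiv\beta\pmod 4$. Each case contradicts~\eqref{eq:mod}.

On $P$ we maximize
\[c(\by,s)=\sum_{j=1}^Njy_j+N^2\bigl(y([N])+y(\Red)+s\bigr).\]
On $Q$, this is the previous objective plus a constant. With slack variables for the two cuts, the constraint matrix has two rows and entries in $\{0,1\}$, so it is totally unimodular. Consider an edge that leaves $Q$, and scale its direction to have entries in $\{0,\pm1\}$. A unit step increases some slack by $1$ and decreases neither slack. So the second term of $c$ drops by at least $N^2$, while the first grows by at most $N(N+1)/2<N^2$. Hence monotone paths from $\bu$ stay in $Q$, and Theorem~\ref{thm:Q} holds for $P$ as well.

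We have $N\le8n+4$. Before scaling, $w(J_k)\le5w(J_{k-1})+O(M)$. So all numbers have $O(n+\log M)$ bits and can be computed in polynomial time. This proves \PSPACE-hardness. For any number of cuts, a path can be guessed and checked one vertex at a time in polynomial space, so the problem is in \PSPACE\ by Savitch's theorem~\cite{Savitch}.

For Theorem~\ref{thm:long}, let all quantifiers be universal and put $b_1=\dots=b_n=t=0$. Then $\Phi_n(0)$ holds, $a_n=n$, $M=10$ and $d=8n+5$.
\end{proof}

\section{Optimal Vertices and Transportation Polytopes}\label{sec:cor}

Both corollaries follow by embedding $Q$ in a different polytope. We keep the integral scaling of~\eqref{eq:mod}.

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Let $P$ and $c$ be as in the preceding proof, and put
\[P'=P\cap\{c\le c(\bv)+\tfrac12\}.\]
The function $c$ takes integer values at the vertices of $P$. So the new hyperplane contains none of them, and $P'$ is nondegenerate.

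Pouring from $z$ into $z'$ gives an improving edge of $P$ at $\bv$. This edge meets the new hyperplane in a vertex $\bv^*$ of $P'$, which maximizes $c$. Of the $d$ edges at $\bv^*$, one leads to $\bv$ and the others lie in the new facet, where $c$ is constant. So every monotone path on $P'$ from $\bu$ to $\bv^*$ ends with the edge from $\bv$. The rest of the path avoids the new facet and is therefore a path on $P$. Conversely, every monotone path on $P$ from $\bu$ to $\bv$ lies in $P'$ and extends to $\bv^*$. We may thus replace $(P,\bv)$ by $(P',\bv^*)$ in both theorems.
\end{proof}

A \textbf{transportation polytope} consists of the nonnegative matrices with prescribed positive row and column sums. It is nondegenerate if and only if no nonempty proper subset of the rows has the same prescribed total as a subset of the columns~\cite{KW}.

\begin{proof}[Proof of Corollary~\ref{cor:transport}]
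A point of a $2\times N$ transportation polytope is determined by its first row. The possible first rows form a polytope $K$ as in Section~\ref{sec:one}, with the column sums as capacities. The claims for two rows follow from Lemmas~\ref{lem:short} and~\ref{lem:np}. The instances of the latter are nondegenerate, because their column sums are integers and their row sums are not.

For three rows, map $\by\in Q$ to the following $3\times(N+1)$ matrix. Column $j\le N$ is $(y_j,\,w_j-y_j,\,0)^\intercal$ if $j$ is blue, and $(y_j,\,0,\,w_j-y_j)^\intercal$ if $j$ is red. The last column is
\[\bigl(0,\ \beta-y(\Red),\ y(\Red)-\alpha\bigr)^\intercal.\]
The column sums are $w_1,\dots,w_N,\beta-\alpha$, and the row sums are
\[W,\qquad w(\Blue)-W+\beta,\qquad w(\Red)-\alpha.\]
This identifies $Q$ with the face of a transportation polytope on which one specified entry of each column is zero. By~\eqref{eq:mod}, the column sums are divisible by $4$, and the row sums are congruent to $2,3,3$ modulo $4$. Hence the transportation polytope is nondegenerate.

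As the objective, take $\sum_{j\le N}jx_{1j}$ minus $N^2$ times the sum of the specified entries. The constraint matrix is totally unimodular, so as before, no edge that leaves $Q$ is improving. Theorem~\ref{thm:Q} now gives hardness and the exponential lower bound. Membership in \PSPACE\ follows as in Theorem~\ref{thm:pspace}.
\end{proof}

\section{Conclusion}

For monotone paths to a prescribed vertex, the knapsack polytopes of Black and Steiner give an \NP-complete problem, and one more cut makes it as hard as it is on arbitrary polytopes. Two questions about this threshold remain open. First, we do not know whether the quadratic bound in Theorem~\ref{thm:one} is tight or can be made linear. Second, we do not know whether Corollary~\ref{cor:opt} needs its third cut, that is, whether an optimal vertex of a cube with two cuts can lie at finite but exponential monotone distance from another vertex.

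Our gates work because a path that moves too much water upward can no longer reach its target. This cannot happen when the target is the unique optimum, which is reachable from every vertex. A superpolynomial lower bound in that setting would need an unbounded number of cuts and a different way of excluding shortcuts.

\end{document}
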